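# A Sharp Condition on Log-Convex Zooming for Vanishing Triggering Frequency in Quantized Zero-Gradient-Sum Optimization

Claude

*Autonomous unpublished manuscript*

Dear Editor,

This letter asks when event triggering can make the transmission frequency of the quantized zero-gradient-sum (ZGS) algorithm tend to zero. Smooth, strongly convex problems over strongly connected weight-balanced digraphs are considered, with a zooming-in difference decoder whose scaled sequence $s(k)$ is prescribed. Suppose that $s(k)$ is log-convex and tends to zero, and that $\delta_k=s(k-1)/s(k)-1\to0$. It is proved that a causal encoder with error $O(s(k))$, uniformly over problems, can attain zero triggering frequency on every problem if and only if $\sum_k\delta_k^2=\infty$. For $s(k)=\exp(-k^\alpha)$, every such encoder triggers a linear number of times on some problem when $0<\alpha<1/2$, whereas $O(k^\alpha)$ triggering instants suffice when $1/2\le\alpha<1$.

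The ZGS algorithm was introduced in [1] and combined with event triggering over directed networks in [2]. Difference encoders with a shrinking scale were developed for average consensus [3], [4] and then for optimization [5], [6]. Both geometric and polynomial scales are in use, the latter for instance in [7], [8]. Event triggering was added to such encoders in [9] and in the quantized discrete-time event-triggered ZGS algorithm (QDE-ZGS) of Yuan, Shi, and He [10], which is the starting point here. In [10], exact convergence is established for bounded thresholds and square-summable $s(k)$, and the saving in transmissions is examined numerically.

It is known that $O(\ln(1/\varepsilon))$ transmissions give accuracy $\varepsilon$ under a fixed geometric scale, even if agents transmit at every step [3], [6], [11]. Linear convergence is also attainable when the scale is adapted online [12]. Lower bounds for event-based encoders come from counting the information in symbols and their timing [13], [14]. In the present setting, counting forces only about $\ln(1/s(k))/\ln k$ transmissions in $k$ steps, which suggests that slow zooming permits rare communication. Chattering and cycles are known for particular static quantizers [15], [16], but those examples do not exclude a better triggering rule.

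This letter identifies an obstruction that applies to every rule. Each decoder moves on its own translate of a grid, and slow zooming freezes the offsets between these grids. The contributions are as follows:

1) For the scale $s_0/(k+1)$ used in [10], a conservation law is found. Unless the vector of optimal local gradients lies in an explicit lattice, keeping accuracy $\varepsilon$ from time $k$ to time $2k$ takes $\Omega(1/\varepsilon)$ transmissions, whatever symbols are sent.

2) For a class of scales that includes all log-convex ones with $\sum_k\delta_k^2<\infty$, every causal encoder with bounded normalized error has a positive triggering frequency on some problem.

3) For log-convex scales with $\delta_k\to0$ and $\sum_k\delta_k^2=\infty$, a distributed encoder with zero triggering frequency is designed. If also $\delta_k-\delta_{k+1}=o(\delta_k^2)$, it triggers $O(\ln(1/s(k)))$ times.

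Notations: $\|\cdot\|$ is the Euclidean or induced norm, $\mathbf 1$ is the all-ones vector of $\mathbb R^n$, and $\otimes$ is the Kronecker product. A vector $z\in\mathbb R^{nm}$ has blocks $z_i\in\mathbb R^m$, and $\mathcal Z=\{z:\sum_iz_i=0\}$. The quantizer $Q$ rounds each coordinate to a nearest integer.

**Preliminaries and algorithm description:** A network of $n\ge2$ agents solves
$$\min_{x\in\mathbb R^m}F(x)=\sum_{i=1}^nf_i(x).\tag{1}$$
Let $a_{ij}>0$ if agent $i$ hears agent $j$, and $a_{ij}=0$ otherwise. Let $L$ be the Laplacian, $\mathcal L=L\otimes I_m$, and $d=\max_i\sum_ja_{ij}$.

*Assumption 1:* Each $f_i$ is twice continuously differentiable, and $\theta I\le\nabla^2f_i\le\Theta I$ for given $0<\theta<\Theta$.

*Assumption 2:* The digraph is strongly connected and weight-balanced, and the gain satisfies $0<c\le\theta/(2d)$.

*Assumption 3:* The sequence $s(k)$ is positive, nonincreasing, and tends to zero.

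These assumptions hold throughout. A *problem* is a tuple $(f_i)$ satisfying Assumption 1. Unless stated otherwise, a *constant* depends only on $L,m,c,\theta,\Theta$.

The decoder and the iteration are those of [10]. With symbols $w_i(k)\in\mathbb Z^m$ and $\xi(0)=w(0)=y(0)=0$,
$$\xi_i(k)=\xi_i(k-1)+s(k-1)w_i(k),\tag{2}$$
$$y(k+1)=y(k)-c\mathcal L\xi(k),\qquad x_i(k)=(\nabla f_i)^{-1}(y_i(k)).\tag{3}$$
Thus $y(k)\in\mathcal Z$. A receiver reuses the last symbol until a new one arrives. Accordingly, $k\ge1$ is called a *triggering instant* if $w(k)\ne w(k-1)$, and $N(k)$ counts these instants up to time $k$.

*Definition 1:* An *encoder with tolerance $B$* is a deterministic rule that selects $w(k)$ from $x(0),\dots,x(k)$ and ensures, on every problem,
$$\|\xi_i(k)-x_i(k)\|\le Bs(k-1)\quad\text{for all } i \text{ and } k\ge1.\tag{4}$$
It may be centralized and may know $L,c,\theta,\Theta$ and the whole sequence $s$.

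*Remark 1:* QDE-ZGS with thresholds bounded by $E_m$ has tolerance $\sqrt{E_m}+\sqrt m/2$, by (3) and (4) of [10]. If silence stands for the zero symbol instead, at least $N(k)/2$ steps carry a transmission. The lower bounds below therefore cover both conventions.

Let $x^*$ solve (1), and put $y_i^*=\nabla f_i(x^*)$, $\tilde y=y-y^*$ and $r_k=1/s(k-1)$. Then $\delta_k=r_{k+1}/r_k-1$, and $\sum_k\delta_k=\infty$ by Assumption 3. For $k\ge2$, define
$$\chi_k=\frac{r_{k+1}-2r_k+r_{k-1}}{r_k}=\delta_k-\delta_{k-1}+\frac{\delta_{k-1}^2}{1+\delta_{k-1}}.\tag{5}$$
The sequence $s$ is log-convex exactly when $\delta_k$ is nonincreasing. The normalized errors are
$$u(k)=r_k\tilde y(k),\qquad \zeta(k)=r_k(\xi(k)-\mathbf 1\otimes x^*).$$

Let $\lambda>0$ be the second smallest eigenvalue of $(L+L^T)/2$. Write $\langle z\rangle=z^T\mathcal Lz=\frac12\sum_{i,j}a_{ij}\|z_i-z_j\|^2$, and let $z^\perp$ be the orthogonal projection of $z$ onto $\mathcal Z$. The definition of $\lambda$ and the Cauchy–Schwarz inequality give
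$$\lambda\|z^\perp\|^2\le\langle z\rangle\le2d\|z\|^2,\qquad \lambda^2\|z^\perp\|^2\le\|\mathcal Lz\|^2\le2d\langle z\rangle.\tag{6}$$
An integer vector with $z^\perp\ne0$ has $\|z^\perp\|^2\ge1/2$. Hence
$$\Gamma=c\mathcal L\,\mathbb Z^{nm}$$
is a lattice whose nonzero elements have norm at least $\gamma=c\lambda/\sqrt2$.

**Main results:** Three lemmas are given first. The first is a standard robustness estimate, based on the Lyapunov function of [1].

*Lemma 1:* There are constants $A\ge1$ and $q\in(0,1)$ such that (3), started from any $y(l)\in\mathcal Z$ and driven by any real sequence $\xi$, satisfies
$$\|\tilde y(k)\|\le Aq^{2(k-l)}\|\tilde y(l)\|+A\sum_{j=l}^{k-1}q^{2(k-j)}\|\xi(j)-x(j)\|.\tag{7}$$

*Proof:* Let $V=\sum_i\big(f_i(x^*)-f_i(x_i)-y_i^T(x^*-x_i)\big)$. As a function of $y$, it has the $1/\theta$-Lipschitz gradient $x-\mathbf 1\otimes x^*$, and $\|\tilde y\|^2/(2\Theta)\le V\le\|\tilde y\|^2/(2\theta)$. Since $y\in\mathcal Z$, replacing $x^*$ by the mean of the $x_i$ cannot decrease $V$. So $V\le\Theta\|x^\perp\|^2/2$.

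With $\Delta=\xi-x$, (6) and Young's inequality yield
$$V(k+1)-V(k)\le-c\langle\xi\rangle+c\Delta^T\mathcal L\xi+\frac{c^2}{2\theta}\|\mathcal L\xi\|^2\le-\frac c4\langle\xi\rangle+2cd\|\Delta\|^2.$$
Also, $2\lambda V/\Theta\le\langle x\rangle\le2\langle\xi\rangle+4d\|\Delta\|^2$. Therefore $V(k+1)\le q^4V(k)+3cd\|\Delta\|^2$, where $q^4=1-c\lambda/(4\Theta)$. Taking square roots and iterating proves (7). ■

By (7), every encoder with finite tolerance gives $x_i(k)\to x^*$. If $q(1+\delta_j)\le1$ for all $j\ge l\ge1$, then
$$\|u(k)\|\le Aq^{k-l}\|u(l)\|+A'B,\qquad A'=A\sqrt n/(1-q).\tag{8}$$
In that case, for all large $k$,
$$\|u(k)\|,\ \|\zeta(k)\|\le M:=(1+1/\theta)(A'B+1)+\sqrt nB.\tag{9}$$
Applying (7) with $\xi=x$ to quadratic costs with Hessians $\theta I\le H_i\le\Theta I$ gives, for $H=\mathrm{diag}(H_i)$,
$$\|(I-c\mathcal LH^{-1})^jz\|\le Aq^{2j}\|z\|,\qquad z\in\mathcal Z.\tag{10}$$

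Next, let $S(k)=\sum_{j\le k}w(j)$, and define
$$\psi(k)=r_k\xi(k)-S(k),\qquad g(k)=c\mathcal L\psi(k),\qquad\Phi(k)=g(k)+\delta_ku(k).$$
By (2), $\psi(k)=r_k\xi(k-1)-S(k-1)$. Whichever symbol is sent at time $k$, the value $r_k\xi_i(k)$ lies in $\psi_i(k)+\mathbb Z^m$. So $\psi_i$ is the offset of the grid of agent $i$, and $g$ modulo $\Gamma$ measures the misalignment of the grids.

*Lemma 2:* For every symbol sequence, $\Phi(1)=-(r_2-r_1)y^*$ and
$$\Phi(k)-\Phi(k-1)=\chi_ku(k),\qquad k\ge2.\tag{11}$$

*Proof:* The initial value follows from $\psi(1)=y(1)=0$. Since $\psi(k)-\psi(k-1)=(r_k-r_{k-1})\xi(k-1)$, (3) gives
$$g(k)-g(k-1)=-(r_k-r_{k-1})\big(\tilde y(k)-\tilde y(k-1)\big).$$
Adding the increment of $\delta_ku(k)=(r_{k+1}-r_k)\tilde y(k)$ yields (11). ■

*Lemma 3:* If $w(k)=\dots=w(k+\ell-1)$ and $\|\tilde y(j)\|\le\varepsilon$ for $k\le j\le k+\ell$, then
$$\ell\,\min\{6\operatorname{dist}(g(k),\Gamma),\gamma\}\le12\varepsilon r_{k+\ell}.\tag{12}$$
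Consequently, suppose that $\delta_k\to0$, the encoder has tolerance $B$, and $\Phi(k)\to\Phi_\infty\notin\Gamma$. Then triggering never stops, and consecutive triggering instants are eventually at most $12M/\min\{6\operatorname{dist}(\Phi_\infty,\Gamma),\gamma\}$ apart.

*Proof:* If $\ell=1$ or $\mathcal Lw(k)=0$, the $\ell$ increments of $y$ all equal $-(g(k)+c\mathcal LS(k))/r_k$. Thus $\ell\operatorname{dist}(g(k),\Gamma)\le2\varepsilon r_k$.

Otherwise, the second difference of $y$ at $j$ is $-c\mathcal Lw(k)/r_j$ for $k<j<k+\ell$. With $a=\lfloor\ell/2\rfloor$, the vector $y(k+2a)-2y(k+a)+y(k)$ is a combination of these second differences with nonnegative weights summing to $a^2$. Hence $a^2\gamma/r_{k+\ell}\le4\varepsilon$, and (12) follows from $\ell\le3a^2$.

For the last claim, fix $\ell$, take $\varepsilon=M/r_k$, and use $g(k)\to\Phi_\infty$ and $r_{k+\ell}/r_k\to1$. ■

*Theorem 1:* Let $s(k)=s_0/(k+1)$ and $D=\operatorname{dist}(y^*,s_0\Gamma)$. For any symbol sequence and any $k\ge1$, if $\|x(j)-\mathbf 1\otimes x^*\|\le\varepsilon$ for $k\le j\le2k$, then
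$$N(2k)-N(k)\ge\frac{\min\{3D,s_0\gamma\}}{24\Theta\varepsilon}-1.\tag{13}$$
If $D>0$, every encoder with finite tolerance has $\liminf_kN(k)/k>0$.

*Proof:* Here $r_k=k/s_0$, so $\chi_k=0$ and $\Phi(k)=-y^*/s_0$ for all $k$. The second claim follows from Lemma 3.

The bound (13) is trivial if $\Theta\varepsilon>D/2$. Otherwise, $g(j)=-y(j)/s_0$ is at distance at least $D/(2s_0)$ from $\Gamma$ for $k\le j\le2k$. By (12), each constant run among $w(k),\dots,w(2k-1)$ has length at most $24\Theta\varepsilon k/\min\{3D,s_0\gamma\}$. These $k$ symbols form at most $N(2k)-N(k)+1$ runs. ■

Thus, for this scale, a vanishing frequency requires $y^*$ to belong to a countable set. For other slow scales, $\Phi$ is not conserved, but it converges.

*Theorem 2:* Suppose that $\sum_k|\chi_k|<\infty$. For every $B$ and every integer $J\ge2$, there are $J$ problems such that each encoder with tolerance $B$ satisfies
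$$\liminf_{k\to\infty}\frac{N(k)}k\ge\frac{\gamma}{16MJ}$$
on at least $J-1$ of them.

*Proof:* Summing (5) shows that $\sum_k\delta_k^2/(1+\delta_k)<\infty$, so $\delta_k\to0$. By (9) and (11), $\Phi(k)$ converges on every problem. The problems below cannot be distinguished until a time $K$, after which $\Phi$ hardly moves.

*Step 1: A reference problem.* Let $h=(\theta+\Theta)/2$, $P=I-(c/h)L$ and $v=(1,0,\dots,0)^T-\mathbf 1/n$. The matrix $P$ preserves $\mathbf 1^\perp$, and it is invertible because $c\|L\|\le2cd<h$.

By (10), testing on $P^jv$ shows that the functional $z\mapsto(P^{-j}z)_1$ on $\mathbf 1^\perp$ has norm at least $q^{-2j}/(2A)$. For a standard Gaussian $z\in\mathbf 1^\perp$, the event $|(P^{-j}z)_1|<aq^{-j}$ therefore has probability at most $2Aaq^j$. These probabilities sum to less than one for small $a>0$. After rescaling, there is $z\in\mathbf 1^\perp$ with
$$|(P^{-j}z)_1|\ge2q^{-j}\quad\text{for all }j\ge0.\tag{14}$$

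Fix a smooth function $\Psi$ with $\Psi'=1$ on $[-1/2,1/2]$ and $\Psi'=0$ outside $[-1,1]$. Choose $0<t_0\le nh/2$ with $t_0\sup|\Psi''|\le(\Theta-\theta)/2$. For a time $K$ with $\delta_K>0$, to be selected later, set
$$\Omega=\frac{\gamma}{2t_0\|v\|},\qquad\omega=\frac{\Omega}{\delta_Kr_K},\qquad b=\omega P^{-(K-1)}z.$$
Let $\mathbf e$ be a unit vector of $\mathbb R^m$, and take $f_i(x)=\frac h2\|x-b_i\mathbf e\|^2$. Then $x^*=0$, $x(0)=x(1)=b\otimes\mathbf e$, and
$$x(k+1)=(P\otimes I_m)x(k)-(c/h)\mathcal L(\xi(k)-x(k)).$$
Since $\delta_k\to0$, the numbers $q^{k-j}r_k/r_j$ are bounded over $j\le k$. Hence (4) and (10) give, for $1\le k\le K$,
$$\|x(k)-\omega P^{-(K-k)}z\otimes\mathbf e\|\le\frac{Rq^{-(K-k)}}{r_K}=\frac{R\delta_K}{\Omega}\,\omega q^{-(K-k)},$$
where $R$ does not depend on $K$ or on the encoder. For large $K$, (14) then implies
$$|\mathbf e^Tx_1(k)|>\omega\quad(0\le k\le K),\qquad\|x(K)\|\le\omega(\|z\|+1).\tag{15}$$

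*Step 2: Hidden perturbations.* For $0\le t\le t_0$, obtain problem $t$ by adding $t\omega^2\Psi(\mathbf e^Tx/\omega)$ to $f_1$. Assumption 1 still holds. The gradient is unchanged where $|\mathbf e^Tx|>\omega$. By (15) and induction, $x(k)$, $y(k)$ and $w(k)$ do not depend on $t$ for $k\le K$.

The minimizer of problem $t$ is $-t\omega\mathbf e/(nh)$, so $y^*$ is shifted by $t\omega\,v\otimes\mathbf e$. With a superscript indicating the problem,
$$\Phi^t(K)=\Phi^0(K)-t\Omega\,v\otimes\mathbf e,\qquad\|u^t(K)\|\le R'/\delta_K,$$
where $R'=\Omega(h\|z\|+h+t_0)$.

Take the $J$ values $t=jt_0/J$, $1\le j\le J$. The difference of any two of the vectors $\Phi^t(K)$ has norm in $[\gamma/(2J),\gamma/2]$. It is therefore at distance at least $\gamma/(2J)$ from $\Gamma$.

*Step 3: Choice of $K$.* Put $X_K=\sum_{k>K}|\chi_k|q^{k-K}$. For large $K$, (8) and (11) yield
$$\|\Phi^t_\infty-\Phi^t(K)\|\le AR'\frac{X_K}{\delta_K}+A'B\sum_{k>K}|\chi_k|.$$
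Since $\sum_KX_K<\infty$ and $\sum_K\delta_K=\infty$, there are arbitrarily large $K$ with $\delta_K>0$ for which the right side is at most $\gamma/(8J)$. Such a $K$ can be fixed independently of the encoder.

The pairwise differences of the $J$ limits are then at distance at least $\gamma/(4J)$ from $\Gamma$. So at most one limit is at distance less than $\gamma/(8J)$ from $\Gamma$. Lemma 3 applies to all the others. ■

Next, the converse is established. By (11), holding $u$ at a suitable offset moves $\Phi$ by about $\delta_k^2$ per step. The following encoder uses a bounded bias to align the grids in this way. Its parameters $\tau,\kappa,T,\Lambda,G,\eta,\bar\delta$ are constants fixed in the proof of Theorem 3.

Before the first time $k_1$ with $\delta_{k_1}\le\bar\delta$, set $w_i(k)=Q(r_k(x_i(k)-\xi_i(k-1)))$. From $k_1$ on, time is divided into cycles $[k_p,k_{p+1})$ by a schedule that does not depend on the problem. With $\sigma_p=\delta_{k_p}$ and $\rho_1=\sigma_1$,
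$$\ell_p=\lfloor\eta/\rho_p\rfloor,\qquad k_{p+1}=k_p+\ell_p,\qquad\rho_{p+1}=\max\{\rho_p-\ell_p\sigma_p^2/G,\ \sigma_p\}.\tag{16}$$
During cycle $p$, agent $i$ computes a bias, a biased innovation and a proposed symbol:
$$\beta_i=\frac{g_i(k_p)}{\sqrt{\|g_i(k_p)\|^2+\Lambda^2\sigma_p^2}},\qquad z_i(k)=r_k\big(x_i(k)-\xi_i(k-1)\big)+\kappa\beta_i,$$
$$w_i^\circ(k)=\max_{j:\,a_{ij}>0\text{ or }j=i}S_j(k-1)-S_i(k-1).$$
The maximum is coordinatewise. The agent then selects
$$w_i(k)=\begin{cases}w_i^\circ(k),&\text{if }k\ge k_p+T\text{ and }\|w_i^\circ(k)-z_i(k)\|\le\tau,\\ Q(z_i(k)),&\text{otherwise.}\end{cases}\tag{17}$$
This requires only the clock, the agent's own state, and the past symbols of itself and its in-neighbors. The proposal is a step of max-consensus, a standard device also used in [12]. Here it acts on the running sums of the symbols.

*Theorem 3:* Let $s$ be log-convex with $\sum_k\delta_k^2=\infty$. There are parameter values and a constant $C$, all independent of $s$, such that (17) has tolerance $\kappa+\tau$ and, on every problem,
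$$\limsup_{k\to\infty}N(k)/k\le C\lim_{k\to\infty}\delta_k.\tag{18}$$
If also $\delta_k-\delta_{k+1}=o(\delta_k^2)$, then
$$\limsup_{k\to\infty}N(k)/\ln(1/s(k))\le C.\tag{19}$$
If $\lim_k\delta_k<\bar\delta$, then $\|x_i(k)-x^*\|\le Cs(k)$ and $\|w(k)\|\le C$ for all large $k$.

*Proof:* Take $\tau\ge\sqrt m$ and put $e(k)=w(k)-z(k)$. Within a cycle, $r_k(\xi_i-x_i)=\kappa\beta_i+e_i$ with $\|\beta_i\|\le1$ and $\|e_i\|\le\tau$. So the tolerance is $B=\kappa+\tau$. Let $M$ be given by (9).

If $\delta_k>\bar\delta$ for all $k$, then (18) and (19) follow from $N(k)\le k$. Assume from now on that $k_1$ exists. The parameters will satisfy
$$\eta\le1,\qquad q(1+\bar\delta)\le1,\qquad\bar\delta M\le1,\qquad\lfloor\eta/\bar\delta\rfloor\ge TM'+n,\tag{20}$$
where $M'=M+\kappa\Theta\sqrt n$. By (16), $\rho_p$ is nonincreasing, $\rho_p\ge\sigma_p$, and $\ell_p\sigma_p\le\ell_p\rho_p\le\eta$. Also $\sum_p\ell_p\sigma_p^2\ge\sum_{k\ge k_1}\delta_k^2=\infty$.

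Equations (2) and (3) read
$$\zeta(k+1)=(1+\delta_k)\zeta(k)+w(k+1),\qquad u(k+1)=u(k)-c\mathcal L\zeta(k)+\frac{\delta_k}{1+\delta_k}u(k+1).\tag{21}$$
The last claim of the theorem follows from (9) and (21).

Let $H_i=\nabla^2f_i(x^*)$ and $H=\mathrm{diag}(H_i)$. Since $u$ is bounded and the Hessians are continuous,
$$\zeta(k)=H^{-1}u(k)+\kappa\beta+e(k)+\phi(k),\qquad\phi(k)\to0,\tag{22}$$
where $\phi(k)=r_k(x(k)-\mathbf 1\otimes x^*)-H^{-1}u(k)$. Consider only cycles so late that (9) holds and $\|\phi(k)\|\le1$. The constants $C_0,C_1,C_2$ below do not depend on the design parameters.

*Step 1: Response to the bias.* Put $\bar\beta=(\sum_iH_i)^{-1}\sum_iH_i\beta_i$ and $\pi=H(\beta-\mathbf 1\otimes\bar\beta)$. Then $\pi\in\mathcal Z$ and $\|\pi\|^2\le\Theta\beta^TH\beta\le n\Theta^2$. With $\hat u=u+\kappa\pi$, (22) gives
$$\mathcal L\zeta=\mathcal L(H^{-1}\hat u+e+\phi).\tag{23}$$
By (21), $\hat u(k+1)$ equals $(I-c\mathcal LH^{-1})\hat u(k)$ plus a vector of $\mathcal Z$ with norm at most $c\|L\|(\|e(k)\|+1)+1$. Hence (10) yields, for $k_p\le k\le k_{p+1}$,
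$$\|\hat u(k)\|\le AM'q^{2(k-k_p)}+C_0\Big(1+\max_{k_p\le j<k}\|e(j)\|\Big).$$
Choose an integer $T\ge2$ with $AM'q^{2(T-1)}\le1$, and let $k'=k_p+T-1$. Since $\|e_i(j)\|\le\sqrt m/2$ for $k_p\le j\le k'$,
$$\|\hat u(k')\|\le C_1,\qquad\|\hat u(k)\|\le C_1\tau\quad(k'\le k\le k_{p+1}).\tag{24}$$
Let $\bar u$ be the mean of $u(k)$ over $k_p<k\le k_{p+1}$. By (20) and (24),
$$\|\bar u+\kappa\pi\|\le C_1\tau+TM'/\ell_p\le C_1\tau+1.\tag{25}$$

*Step 2: Alignment of the grids.* Put $\mu=\ell_p\sigma_p^2/(1+\sigma_p)\le\sigma_p$ and $\nu_p=\sigma_p-\sigma_{p+1}$. By (5) and the monotonicity of $\delta_k$,
$$\sum_{k_p<k\le k_{p+1}}|\chi_k-\mu/\ell_p|\le(1+2\ell_p\sigma_p)\nu_p\le3\nu_p.\tag{26}$$
So $\Phi(k_{p+1})$ is within $3M\nu_p$ of $\Phi(k_p)+\mu\bar u$. Define
$$W_p(\Phi)=\sum_i\sqrt{\|\Phi_i\|^2+\Lambda^2\sigma_p^2},\qquad U_p=W_p(\Phi(k_p))+3\sqrt nM\sigma_p.$$
The function $W_p$ is $\sqrt n$-Lipschitz, its gradient is $1/(\Lambda\sigma_p)$-Lipschitz, and $\nabla W_p(g(k_p))=\beta$. Since $W_{p+1}\le W_p$,
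$$U_{p+1}\le W_p(\Phi(k_p)+\mu\bar u)+3\sqrt nM\sigma_p.\tag{27}$$
The segment from $\Phi(k_p)$ to $\Phi(k_p)+\mu\bar u$ stays within $2M\sigma_p$ of $g(k_p)$. Set
$$\kappa=\frac4\theta\big(\sqrt n(C_1\tau+1)+3\big),\qquad\Lambda=2M^2,\qquad G=2n\Lambda+5\sqrt nM.$$

If $\|g_i(k_p)\|<\Lambda\sigma_p$ for all $i$, then (27) gives $U_{p+1}\le G\sigma_p$.

Otherwise, $\|\beta_i\|^2\ge1/2$ for some $i$. Since $g\in\mathcal Z$, some $j$ has $\beta_i^T\beta_j<0$. Therefore
$$\beta^T\pi=\sum_l(\beta_l-\bar\beta)^TH_l(\beta_l-\bar\beta)\ge\frac\theta2\|\beta_i-\beta_j\|^2\ge\frac\theta4.$$
By (25) and (27),
$$U_{p+1}-U_p\le\mu\big(\beta^T\bar u+2M^2/\Lambda\big)\le-2\mu\le-\ell_p\sigma_p^2.$$

In both cases, $U_{p+1}\le\max\{U_p-\ell_p\sigma_p^2,G\sigma_p\}$. Since $U_p\ge0$ and $\sum_p\ell_p\sigma_p^2=\infty$, some late $p$ has $U_{p+1}\le G\sigma_p\le G\rho_{p+1}$. Comparison with (16) gives $U_p\le G\rho_p$ from then on.

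By (11) and (26), $\|g(k)\|\le(G+5M)\rho_p$ throughout each such cycle. With $\eta=1/(G+5M)$,
$$\ell_p\|g(k)\|\le1,\qquad\ell_p\sigma_pM\le1.\tag{28}$$

*Step 3: Acceptance of all proposals.* Consider a cycle satisfying (28). Since $c\mathcal LS=c\mathcal L\zeta-g$, (23) and (24) bound $\|\mathcal LS(k')\|$ independently of the design parameters. By (6), the same is true of all $\|S_i(k')-S_j(k')\|$.

Let $k'<k<k_{p+1}$, and suppose that all proposals at times $k'+1,\dots,k-1$ were accepted. Let $S^\circ(k)$ and $\zeta^\circ(k)$ be the values obtained by accepting all proposals at time $k$. Max-consensus keeps every coordinate within its initial range and reaches agreement in $n-1$ steps. Hence
$$\|S^\circ(k)-S(k')\|\le C_2,\qquad\sum_{j=k'}^{k-1}\|c\mathcal LS(j)\|\le C_2.$$
Summing (21) and using (28) gives $\|\zeta^\circ(k)-\zeta(k')\|\le C_2+1$ and $\|u(k)-u(k')\|\le C_2+2$. By (22),
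$$w^\circ(k)-z(k)=e(k')+\zeta^\circ(k)-\zeta(k')-H^{-1}\big(u(k)-u(k')\big)-\phi(k)+\phi(k').$$
Its norm is at most
$$\tau:=\sqrt{nm}+C_2+3+(C_2+2)/\theta.$$
By induction, every proposal in the cycle is accepted. So $w(k)=0$ for $k'+n\le k<k_{p+1}$, and the cycle contains at most $T+n$ triggering instants.

The choices are not circular. They are made in the order $\tau,\kappa,T,\Lambda,G,\eta$, and finally $\bar\delta$ is taken small enough for (20).

*Step 4: Counting cycles.* The maximum in (16) equals $\sigma_p$ infinitely often, so $\rho_p\to\lim_k\delta_k$. Since $1/\ell_p\le2\rho_p/\eta$, (18) follows.

If $\delta_k-\delta_{k+1}=o(\delta_k^2)$, then $\nu_p=o(\ell_p\sigma_p^2)$ and $\sigma_{p+1}/\sigma_p\to1$. Thus $\nu_p\le\ell_{p+1}\sigma_{p+1}^2/G$ for large $p$, and then $\rho_{p+1}=\sigma_p$ implies $\rho_{p+2}=\sigma_{p+1}$. Eventually, therefore, $\rho_p=\sigma_{p-1}$ and
$$\ln(r_{k_{p+1}}/r_{k_p})\ge\ell_p\sigma_{p+1}/2\ge\eta/5.$$
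This proves (19). ■

*Corollary 1:* Let $s$ be log-convex with $\delta_k\to0$. An encoder with finite tolerance and $N(k)=o(k)$ on every problem exists if and only if $\sum_k\delta_k^2=\infty$. In particular:

1) For $s(k)=s_0(k+1)^{-a}$ with $a>0$, and for $s(k)=\exp(-k^\alpha)$ with $0<\alpha<1/2$, every encoder with finite tolerance has $N(k)=\Omega(k)$ on some problem.

2) For $s(k)=\exp(-k^\alpha)$ with $1/2\le\alpha<1$, encoder (17) has $N(k)=O(k^\alpha)$ on every problem. Every encoder with finite tolerance has $N(k)=\Omega(k^\alpha/\ln k)$ on some problem.

*Proof:* If $\delta_k$ is monotone and square summable, (5) gives $\sum_k|\chi_k|<\infty$. The equivalence thus follows from Theorems 2 and 3. The polynomial scale has $\delta_k\sim a/k$. The other has $\delta_k\sim\alpha k^{\alpha-1}$ and $\delta_k-\delta_{k+1}=O(k^{\alpha-2})$.

Only the last lower bound remains, and it is a counting argument in the spirit of [13]. Take $f_i(x)=\frac\theta2\|x-t\mathbf e\|^2$ for all $i$, with $t\in[0,1]$. Since $\tilde y(1)=0$, (7) bounds $\zeta(k)$ uniformly in $t$ and $k$. So the symbols range over a fixed finite set, say of size $R$, and the first $k$ symbols determine $t$ up to $O(1/r_k)$.

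At most $(kR+1)^N$ symbol histories have at most $N$ triggering instants. The set of $t$ with $N(k)\le k^\alpha/(2\ln k)$ therefore has outer measure at most $\exp(-(1/2-o(1))k^\alpha)$. These bounds are summable, and the Borel–Cantelli lemma completes the proof. ■

*Remark 2:* Theorem 3 also covers the linearly convergent regime $s(k)=s_0(1+\delta)^{-k}$. It gives a long-run frequency of at most $C\delta$, with $C$ independent of $\delta$. The theorem is asymptotic, and the time needed for alignment depends on the problem. It concerns encoder (17), and no such upper bound is claimed for the triggering rule of [10].

**Example:** Theorem 1 is illustrated by a direct calculation with the data of [10]. There, $f_i(x)=\frac12(x-b_i)^2$ with $b=(1.12,2.04,2.98,3.82,4.74)$, and $s(k)=10/(k+1)$. Hence
$$y^*=(1.82,\ 0.90,\ -0.04,\ -0.88,\ -1.80).$$
For any fixed admissible weights, $y^*\in10cL\mathbb Z^5$ holds for at most countably many gains $c$. For every other admissible gain, QDE-ZGS triggers with positive frequency, however its bounded thresholds are chosen.

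For definiteness, take the directed ring with unit weights, $c=0.1$ and $\Theta=1$. Then $s_0\Gamma$ consists of the integer vectors with zero sum, and the one nearest to $y^*$ is $(2,1,0,-1,-2)$. So $D=\sqrt{0.0984}>0.31$ and $s_0\gamma=(1-\cos72^\circ)/\sqrt2>0.488$. By (13), holding the error below $10^{-6}$ on any interval $[k,2k]$ takes more than $20\,000$ triggering instants, for any symbol sequence.

**Conclusions:** This letter has shown that the scaled sequence limits what any triggering rule can save in the quantized ZGS algorithm. For log-convex scales with $\delta_k\to0$, an encoder with finite tolerance can attain zero frequency on all problems exactly when $\sum_k\delta_k^2$ diverges. Among the scales $\exp(-k^\alpha)$, the transition occurs at $\alpha=1/2$. Sufficient conditions without log-convexity, and the logarithmic gap in Corollary 1, remain open.

**References**

[1] J. Lu and C. Y. Tang, "Zero-gradient-sum algorithms for distributed convex optimization: The continuous-time case," *IEEE Trans. Autom. Contr.*, vol. 57, no. 9, pp. 2348–2354, 2012.

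[2] W. Chen and W. Ren, "Event-triggered zero-gradient-sum distributed consensus optimization over directed networks," *Automatica*, vol. 65, pp. 90–97, 2016.

[3] T. Li, M. Fu, L. Xie, and J.-F. Zhang, "Distributed consensus with limited communication data rate," *IEEE Trans. Autom. Contr.*, vol. 56, no. 2, pp. 279–292, 2011.

[4] R. Carli, F. Bullo, and S. Zampieri, "Quantized average consensus via dynamic coding/decoding schemes," *Int. J. Robust Nonlinear Control*, vol. 20, 2010.

[5] P. Yi and Y. Hong, "Quantized subgradient algorithm and data-rate analysis for distributed optimization," *IEEE Trans. Control Netw. Syst.*, vol. 1, no. 4, pp. 380–392, 2014.

[6] Y. Kajiyama, N. Hayashi, and S. Takai, "Linear convergence of consensus-based quantized optimization for smooth and strongly convex cost functions," *IEEE Trans. Autom. Contr.*, vol. 66, no. 3, pp. 1254–1261, 2021.

[7] W. Liu, F. Deng, J. Liang, and H. Liu, "Distributed average consensus in multi-agent networks with limited bandwidth and time-delays," *IEEE/CAA J. Autom. Sinica*, vol. 1, no. 2, pp. 193–203, 2014.

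[8] S. Yao, S. Xie, and T. Li, "Online distributed optimization with limited communication data rate, Part I: Two-parameter asymptotic zero-error encoding and decoding," arXiv:2612.40233.

[9] H. Li, S. Liu, Y. C. Soh, and L. Xie, "Event-triggered communication and data rate constraint for distributed optimization of multiagent systems," *IEEE Trans. Syst. Man Cybern. Syst.*, vol. 48, no. 11, pp. 1908–1919, 2018.

[10] Y. Yuan, L. Shi, and W. He, "A linear algorithm for quantized event-triggered optimization over directed networks," *IEEE/CAA J. Autom. Sinica*, vol. 9, no. 6, pp. 1095–1098, 2022.

[11] N. Michelusi, G. Scutari, and C.-S. Lee, "Finite-bit quantization for distributed algorithms with linear convergence," arXiv:2107.11304.

[12] A. I. Rikos, W. Jiang, T. Charalambous, and K. H. Johansson, "Distributed optimization with efficient communication, event-triggered solution enhancement, and operation stopping," arXiv:2504.16477.

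[13] J. Pearson, J. P. Hespanha, and D. Liberzon, "Control with minimal cost-per-symbol encoding and quasi-optimality of event-based encoders," *IEEE Trans. Autom. Contr.*, vol. 62, 2017.

[14] M. J. Khojasteh, P. Tallapragada, J. Cortés, and M. Franceschetti, "The value of timing information in event-triggered control," arXiv:1609.09594.

[15] P. Frasca, R. Carli, F. Fagnani, and S. Zampieri, "Average consensus on networks with quantized communication," *Int. J. Robust Nonlinear Control*, vol. 19, 2009.

[16] F. Ceragioli, C. De Persis, and P. Frasca, "Discontinuities and hysteresis in quantized average consensus," *Automatica*, vol. 47, 2011.
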